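# Approximation algorithms for quadratic programming with convex polynomial constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a nonconvex quadratic function over a convex body $\mathcal F=\{x\in\Re^n: g_i(x)\ge0,\ i=1,\dots,m\}$. The $g_i$ are polynomials of degree at most $d$ that are concave on $\mathcal F$, and $d$ is a fixed even number. Given an inscribed and an enclosing ball, we compute in polynomial time a $(1-1/\rho)$-minimizer, where
$$\rho=2\Big(\sqrt m+\sqrt{m+d(d+2)/8}\Big)^2+3=O(m+d^2).$$
This bound does not depend on $n$, although for $d\ge4$ such a body may be far from every ellipsoid. For $d\ge4$ we show that every $\rho<d(d+2)/8$ is NP-hard to attain, even with one constraint that is concave on all of $\Re^n$. Under the planted clique hypothesis, the leading term $d^2/4$ of our bound is optimal as $d\to\infty$ with $m=o(d^2)$.

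**Key words.** Quadratic programming, convex polynomial, logarithmic barrier, approximation algorithm, hardness of approximation

## 1. Introduction

This paper concerns the quadratic programming problem

$$
(QP)\qquad\begin{array}{ll}\text{Minimize}& q(x):=\frac12x^TQx+c^Tx\\[2pt] \text{Subject to}& x\in\mathcal F:=\{x\in\Re^n:\ g_i(x)\ge0,\ i=1,\dots,m\},\end{array}
$$

where $Q$ is any symmetric matrix and the $g_i$ are nonzero polynomials of degree at most $d=2k$. We assume that $\mathcal F$ is convex and that each $g_i$ is concave on $\mathcal F$, as in Helton and Nie [11]. The input includes two concentric balls, one inside $\mathcal F$ and one containing it. The degree $d$ is fixed, while $n$ and $m$ are part of the input.

Write $\underline z$ and $\bar z$ for the least and greatest values of $q$ on $\mathcal F$, and put $\Delta=\bar z-\underline z$. A point $x\in\mathcal F$ is an $\epsilon$-minimizer if $q(x)-\underline z\le\epsilon\Delta$. An algorithm has *ratio* $\rho\ge1$ if it always returns a $(1-1/\rho)$-minimizer, that is, a feasible point with
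$$\bar z-q(x)\ge\Delta/\rho .$$

Most earlier work deals with linear or quadratic constraints. Vavasis [18] and Ye [19] obtained a ratio of order $n^2$ for polytopes. For $m$ ellipsoids, Fu, Luo and Ye [8] obtained a ratio of order $m^2$ in any dimension, by minimizing $q$ over the Dikin ellipsoid at the analytic center. Zhang and Xia [21, 22] corrected the outer radius in that argument and enlarged the inner one. They showed that $m^2$ is the exact ratio of the resulting method. Semidefinite relaxation gives $O(\log m)$ for concentric ellipsoids [14]. In general it gives a bound that depends on how deep a given point lies in all the ellipsoids [17]. For fixed $m$ and $d=2$, the problem can be solved to any accuracy in polynomial time [3].

For higher degree, the dimension-free results known to us concern centrally symmetric bodies. Nesterov [15] obtained a ratio $O(d)$ for the $\ell_d$ ball. The optimal factor for maximizing a quadratic form over that ball is asymptotic to $d/e$, and equals $\sqrt3$ when $d=4$ [12, 10]. Bhattiprolu, Lee and Naor [2] developed a general theory for symmetric bodies.

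We ask whether the dimension-free guarantee of [8] needs the constraints to be quadratic and, if not, how it depends on their degree. The method of [8] does need quadratic constraints. For the single constraint $\sum_jx_j^4\le1$, the Hessian of the barrier vanishes at the analytic center, and no ellipsoid approximates the body within a factor smaller than $n^{1/4}$. Nevertheless, the guarantee extends to every degree. Its dependence on $d$ is governed by
$$\beta=\beta_d:=\frac{k(k+1)}2=\frac{d(d+2)}8 .$$

We first find the sharp outer radius of the Dikin ellipsoid in degree $d$ (Section 2). We then give an algorithm that needs no inner ellipsoid and has ratio
$$\rho=2\big(\sqrt m+\sqrt{m+\beta}\big)^2+3\ \le\ 8m+4\beta+3 \tag{1.1}$$
(Section 3). For ellipsoids this is less than $8m+7$, which improves on $m^2$ when $m\ge9$. For $d\ge4$ and $m=1$, we prove that every ratio below $\beta$ is NP-hard (Section 4). This is quadratic in $d$, whereas the hardness known for the $\ell_d$ ball is linear. Finally, under the planted clique hypothesis, we raise the lower bound to $(2-o(1))\beta$ as $d\to\infty$ (Section 5). Under that hypothesis, the best polynomial-time ratio is therefore $(\frac14+o(1))d^2$ whenever $m=o(d^2)$.

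We do not claim that the dependence on $m$ in (1.1) is optimal. Also, the constraint built in Section 5 is shown to be concave on the feasible set, but not on the whole space. For constraints concave on all of $\Re^n$, with $m=o(d^2)$, our upper and lower bounds differ by a factor $2+o(1)$.

## 2. The Dikin ellipsoid of polynomial constraints

We start with an inequality in one variable. Let $P_k$ be the Legendre polynomial, so that $P_k'(1)=\beta$, and set
$$K(t):=\frac{P_k'(1-2t)}{\beta}=\sum_{j=0}^{k-1}\frac{(-t)^j}{j!\,(j+1)!}\prod_{i=1}^j\big(2\beta-i(i+1)\big). \tag{2.1}$$
Define $\varphi=\varphi_d$ by
$$\varphi''=2\beta K^2,\qquad \varphi(0)=\varphi'(0)=0. \tag{2.2}$$
This polynomial has degree $d$, is convex and nonnegative on $\Re$, and satisfies $\varphi(t)=\beta t^2+O(t^3)$.

**Lemma 1** *If $f$ is a polynomial of degree at most $d$ that is convex on $[0,1]$, then*
$$f''(0)\le2\beta\,\big(f(1)-f(0)-f'(0)\big).$$
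*Equality holds for $f=\varphi$. In particular, $\varphi(1)=1$.*

**Proof.** The Lobatto quadrature rule with $k+1$ nodes on $[0,1]$ is exact up to degree $2k-1$ [6]. Its nodes are $0$, $1$ and the zeros of $K$. Its weights are positive, and the weight at $0$ is $1/(k(k+1))$. Applying it to $(1-t)f''(t)$ gives
$$f(1)-f(0)-f'(0)=\int_0^1(1-t)f''(t)\,dt\ge\frac{f''(0)}{2\beta}.$$
For $f=\varphi$, the integrand vanishes at all the other nodes. **Q.E.D.**

A nonnegative concave function on $\mathcal F$ that vanishes at an interior point vanishes identically. Hence the interior of $\mathcal F$ is exactly the set where all the $g_i$ are positive. On this set let
$$L(x):=-\sum_{i=1}^m\ln g_i(x).$$
An analytic center is a minimizer of $L$. We abbreviate $u^THu$ to $H[u]$.

**Theorem 1** *Let $x$ be an interior point of $\mathcal F$, let $y\in\mathcal F$, and put $S=m-\nabla L(x)^T(y-x)$. Then $S\ge0$ and*
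$$\nabla^2L(x)[y-x]\le S^2+2(\beta-1)S+m. \tag{2.3}$$
*In particular, at an analytic center $\bar x$,*
$$\mathcal F\subset\{y:\ \nabla^2L(\bar x)[y-\bar x]\le m^2+(2\beta-1)m\},$$
*and this bound is attained for every $m$ and $d$.*

**Proof.** Put $u=y-x$ and $s_i=1+\nabla g_i(x)^Tu/g_i(x)$. Then $S=\sum_is_i$, and concavity gives $s_i\ge g_i(y)/g_i(x)\ge0$. Lemma 1, applied to $f(t)=-g_i(x+tu)$, yields
$$-\nabla^2g_i(x)[u]\le2\beta\big(g_i(x)+\nabla g_i(x)^Tu-g_i(y)\big)\le2\beta s_i\,g_i(x).$$
Therefore
$$\nabla^2L(x)[u]=\sum_i(s_i-1)^2-\sum_i\frac{\nabla^2g_i(x)[u]}{g_i(x)}\le S^2-2S+m+2\beta S.$$
At an analytic center we have $S=m$.

For sharpness, take $n=1$, $g_1(t)=1+(m-1)t-m\varphi(t)$, and $g_i(t)=1-t$ for $i\ge2$. Then $L'(0)=0$, the point $1$ is feasible, and $L''(0)=(m-1)^2+2\beta m+(m-1)$. **Q.E.D.**

For $d=2$ this is the radius $\sqrt{m^2+m}$ of [21]. The summation over the constraints follows the proof of the inclusion theorem in [8].

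## 3. The multiple-polynomial constrained QP problem

In this section we derive the ratio (1.1) from inequality (2.3). We move two points in $\mathcal F$ so as to decrease the potential
$$\Phi_\lambda(x,x'):=\tfrac14Q[x-x']+\lambda\big(L(x)+L(x')\big),\qquad\lambda>0.$$
At a stationary pair, the first-order condition controls the quantity $S$ of Theorem 1 at both points. The second-order condition then bounds the concavity of $q$ in the direction of every feasible point. Interior-point computation of second-order points for QP appears in Ye [19, 20]. Global guarantees at such points were obtained for low-rank semidefinite programs in [13].

We first normalize the problem. Membership in $\mathcal F$ is easy to test, so the ellipsoid method [9, Chapter 4] performs two tasks in polynomial time. It finds a feasible point that minimizes a given linear function to any prescribed accuracy. It also finds affine coordinates in which
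$$\{x:\|x\|\le1\}\subset\mathcal F\subset\{x:\|x\|\le R\},\qquad R=O(n^{3/2}).$$
The value of $R$ will affect only the running time.

Scale each $g_i$ so that $g_i(0)=1$. Concavity gives $0\le g_i\le2$ on the unit ball. Since $d$ is fixed, the $g_i$ and their derivatives are then bounded by a polynomial in $n$ on the ball of radius $R+1$.

We may suppose that $q$ is not constant. Shift and scale it so that $q(0)=0$ and the largest absolute value of an entry of $Q$ or $c$ is $1$. Since $|q|\le\Delta$ on the unit ball, we have
$$\tfrac12\le\Delta\le\bar\Delta, \tag{3.1}$$
where $\bar\Delta$ is a computable bound, polynomial in $n$.

The barrier $L$ need not be self-concordant, so we analyze the descent directly.

**Lemma 2** *Let $0<\sigma\le1$. Interior points $x,x'$ with*
$$\|\nabla\Phi_\lambda(x,x')\|\le\sigma,\qquad\nabla^2\Phi_\lambda(x,x')\succeq-\sigma I \tag{3.2}$$
*can be computed in a number of operations polynomial in $n,m,\lambda,1/\lambda$ and $1/\sigma$.*

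**Proof.** Let $\lambda C$ be a polynomial upper bound for $|\frac14Q[x-x']|$ on $\mathcal F\times\mathcal F$, and put $t=1/(2C+4m)$. Start at $(0,0)$, where $\Phi_\lambda=0$.

Suppose that one of the $2m$ slacks $g_i(x),g_i(x')$ is less than $t/8$. Multiply both points by $1-t$. By concavity, each slack $g$ becomes at least $(1-t)g+t$. The logarithmic term of the small slack therefore falls by at least $\ln8$, and each other logarithmic term rises by at most $2t$. The quadratic term rises by at most $2\lambda Ct$. Thus $\Phi_\lambda$ falls by at least $\lambda(\ln8-1)>\lambda$.

Otherwise all the slacks are at least $t/8$. There is then a uniform polynomial bound $M\ge1$ with two properties. The ball of radius $1/M$ about $(x,x')$ lies in the interior of $\mathcal F\times\mathcal F$, and on that ball the second and third derivatives of $\Phi_\lambda$ have norm at most $M$.

If the first condition in (3.2) fails, a gradient step of length $\sigma/M$ lowers $\Phi_\lambda$ by at least $\sigma^2/(2M)$. If the second fails, symmetric Gaussian elimination gives a unit vector $u$ with $\nabla^2\Phi_\lambda[u]\le-\sigma$. Choose its sign so that $\nabla\Phi_\lambda^Tu\le0$. A step of length $\sigma/M$ along $u$ lowers $\Phi_\lambda$ by at least $\sigma^3/(3M^2)$.

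Finally, $-\Phi_\lambda$ is polynomially bounded above, so the process stops after polynomially many steps. **Q.E.D.**

Each step makes inverse polynomial progress. The iterates may therefore be rounded, and the procedure is also polynomial in the bit model.

With $\rho$ as in (1.1), put
$$\tau=\tfrac12\sqrt{m(m+\beta)},\qquad\eta=\frac1{4\rho^2},\qquad\sigma=\frac{\eta}{3R^2}.$$
Note that $\rho=8\tau+4m+2\beta+3$.

**The Two-Point Barrier Algorithm.**

- **Step 1.** Normalize the problem as above.

- **Step 2.** For each $\lambda$ such that $\tau\lambda$ is a positive multiple of $\eta$ not exceeding $\bar\Delta+2\eta$, do the following.

  - Step A: Compute $x,x'$ satisfying (3.2), and put $p=(x+x')/2$.
  - Step B: Compute $v\in\mathcal F$ that minimizes $\nabla q(p)^Tv$ over $\mathcal F$ to within $\eta$.
  - Step C: Record the points $x$, $x'$ and $(p+v)/2$.

- **Step 3.** Return the recorded point $\hat x$ with the least value of $q$.

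**Theorem 2** *For every fixed even $d$, under the assumptions of Section 1, the algorithm runs in polynomial time and returns a $(1-1/\rho)$-minimizer of $q$ over $\mathcal F$, with $\rho$ given by* (1.1).

**Proof.** The running time follows from Lemma 2. Put $\Gamma=\bar z-q(\hat x)$, and suppose that $\Gamma<\Delta/\rho$. Consider a value of $\lambda$ in Step 2 with
$$\Delta/\rho+\eta\le\tau\lambda\le\Delta/\rho+2\eta. \tag{3.3}$$
Let $y$ be a global minimizer of $q$. We bound the two parts of the expansion
$$\underline z=\big(q(p)+\nabla q(p)^T(y-p)\big)+\tfrac12Q[y-p]. \tag{3.4}$$

Every quadratic satisfies $\nabla q(p)^T(v-p)=4q(\frac{p+v}2)-3q(p)-q(v)$. By the choice of $v$,
$$q(p)+\nabla q(p)^T(y-p)\ge4q\big(\tfrac{p+v}2\big)-2q(p)-q(v)-\eta\ge\bar z-4\Gamma-\eta. \tag{3.5}$$

Let $S$ and $S'$ be the quantities of Theorem 1 for the pairs $(x,y)$ and $(x',y)$, and put $T=S+S'$. Observe that
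$$-\tfrac18Q[x-x']=q(p)-\tfrac12\big(q(x)+q(x')\big)\le\Gamma .$$
The direction $(y-x,\,y-x')$ has squared length at most $8R^2$. The derivative of $\Phi_\lambda$ in this direction is
$$-\tfrac12Q[x-x']+\lambda(2m-T),$$
and by (3.2) it is at least $-\eta$. Together with (3.3), this gives
$$0\le T\le2m+\frac{4\Gamma+\eta}{\lambda}\le2m+4\tau. \tag{3.6}$$

Next apply the second condition of (3.2) to the direction $(y-x,\,x'-y)$. We obtain
$$2Q[y-p]+\lambda\big(\nabla^2L(x)[y-x]+\nabla^2L(x')[y-x']\big)\ge-4\eta .$$
By (2.3), (3.6) and the identity $m(m+\beta)=4\tau^2$,
$$
\begin{aligned}
-\tfrac12Q[y-p]&\le\tfrac\lambda4\big(T^2+2(\beta-1)T+2m\big)+\eta\\
&\le\lambda\big((m+2\tau)^2+(\beta-1)(m+2\tau)+\tfrac m2\big)+\eta\\
&\le\tau\lambda\,(8\tau+4m+2\beta-2)+\eta\\
&=(\rho-5)\tau\lambda+\eta .
\end{aligned}
$$
Substituting this and (3.5) into (3.4), we find
$$\Delta\le4\Gamma+2\eta+(\rho-5)\tau\lambda\le(\rho-1)\tau\lambda\le(\rho-1)(\Delta/\rho+2\eta).$$
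Thus $\Delta\le2\rho(\rho-1)\eta<\frac12$, which contradicts (3.1). **Q.E.D.**

## 4. The single-polynomial constrained QP problem: NP-hardness

The extremal polynomial of Lemma 1 also gives a lower bound. The function $\sum_i\varphi(b_i)$ equals $\|b\|^2$ when $b$ is a coordinate vector, but it is close to $\beta\|b\|^2$ when all the entries of $b$ are small. We insert this function into the reduction scheme of Guruswami, Raghavendra, Saket and Wu [10]. The subspace and the decoding argument below follow the version of that scheme given by Briët, Regev and Saket [4].

An instance of Smooth Label Cover consists of a regular graph $(V,E)$ and, for each edge $e=uv$, two maps $\pi_{eu},\pi_{ev}:[N]\to[N']$. A labeling $\ell:V\to[N]$ satisfies $e$ if $\pi_{eu}(\ell(u))=\pi_{ev}(\ell(v))$.

**Lemma 3** ([10]; see [4, Theorem 2.1]) *For all $\zeta,\gamma>0$ there are integers $N,N'$, and an integer $t$ depending only on $\zeta$, such that it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies less than a $\zeta$ fraction of the edges. This holds for instances with the following properties.*

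1. *Each fiber of each map $\pi_{ev}$ has at most $t$ elements.*
2. *For each vertex $v$ and labels $i\ne j$, at most a $\gamma$ fraction of the edges $e$ at $v$ have $\pi_{ev}(i)=\pi_{ev}(j)$.*
3. *Every set of $\alpha|V|$ vertices spans at least $\alpha^2|E|/2$ edges.*

We use the third property only for sets containing at least a fixed positive fraction of the vertices.

**Theorem 3** *Let $d\ge4$ be even and let $1\le\rho<d(d+2)/8$. It is NP-hard to compute a $(1-1/\rho)$-minimizer of (QP). This holds even when $m=1$ and both $q$ and $g_1$ are concave on the whole space.*

**Proof.** Choose a rational $\epsilon\in(0,1)$ with
$$\frac{1+\epsilon}{\beta-\epsilon}+\epsilon<\frac1\rho, \tag{4.1}$$
and choose $\delta>0$ such that $\varphi(s)\ge(\beta-\epsilon)s^2$ for $|s|\le\delta$. Put
$$B^2=\frac\beta\epsilon,\qquad\alpha=\frac{\epsilon}{B^2},\qquad\zeta=\frac{\alpha^2}4\Big(\frac{\delta^2}{4B^2}\Big)^2 .$$
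With $t=t(\zeta)$, put $J=16t^2B^2/\delta^2$ and $\gamma=\alpha^2/(4J^2)$. Take an instance from Lemma 3.

Let $\mathcal H$ be the linear space of families $b=(b_v)_{v\in V}$, with $b_v\in\Re^N$, such that
$$\sum_{i\in\pi_{eu}^{-1}(j)}b_u(i)=\sum_{i\in\pi_{ev}^{-1}(j)}b_v(i)\qquad\text{for all }e=uv\in E,\ j\in[N']. \tag{4.2}$$
The polynomial $\Psi(a)=\sum_i\varphi(a_i)+\epsilon\|a\|^4$ is convex and nonnegative, and has degree $d$. In a rational basis of $\mathcal H$, consider
$$
\begin{array}{ll}\text{Minimize}&q(b)=-\frac1{|V|}\sum_v\|b_v\|^2\\[2pt] \text{Subject to}&\frac1{|V|}\sum_v\Psi(b_v)\le1+\epsilon .\end{array}
$$
The feasible set lies between two computable balls about the origin, and $\bar z=0$.

If a labeling $\ell$ satisfies all the edges, let $b_v$ be the coordinate vector with index $\ell(v)$. This family is feasible because $\varphi(1)=1$. Hence $\underline z\le-1$, and every $(1-1/\rho)$-minimizer has $-q(b)\ge1/\rho$.

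Now suppose that every labeling satisfies less than a $\zeta$ fraction of the edges. Let $b$ be feasible, and set
$$V_0=\{v:\ \|b_v\|_\infty>\delta,\ \|b_v\|\le B\}.$$
We claim that $|V_0|<\alpha|V|$. Suppose not. For $v\in V_0$ let
$$A_v=\{i:|b_v(i)|\ge\delta/2\},\qquad A'_v=\{i:|b_v(i)|\ge\delta/(4t)\}.$$
Then $1\le|A_v|\le4B^2/\delta^2$ and $|A'_v|\le J$. Call an edge $e=uv$ inside $V_0$ good if $\pi_{eu}$ is injective on $A'_u$ and $\pi_{ev}$ is injective on $A'_v$. By properties 2 and 3, the good edges form at least a fraction $\alpha^2/2-\gamma J^2=\alpha^2/4$ of $E$.

On a good edge, take $i$ with $|b_u(i)|>\delta$, and put $j=\pi_{eu}(i)$. The other labels in this fiber lie outside $A'_u$, so the left side of (4.2) has absolute value at least $3\delta/4$. On the right side, at most one label belongs to $A'_v$, and the remaining labels contribute at most $\delta/4$. Hence some $i'\in A_v$ has $\pi_{ev}(i')=j$.

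Label each $v\in V_0$ independently and uniformly from $A_v$. Each good edge is satisfied with probability at least $(\delta^2/4B^2)^2$. Some labeling therefore satisfies at least a $\zeta$ fraction of the edges. This contradiction proves the claim.

If $v\notin V_0$, then $\|b_v\|_\infty\le\delta$ or $\epsilon\|b_v\|^2>\beta$. In both cases $\Psi(b_v)\ge(\beta-\epsilon)\|b_v\|^2$. By (4.1),
$$-q(b)\le\frac{1+\epsilon}{\beta-\epsilon}+\alpha B^2<\frac1\rho .$$
A $(1-1/\rho)$-minimizer thus distinguishes the two cases. **Q.E.D.**

One convex quadratic constraint allows any ratio above $1$ in polynomial time [8]. By Theorem 3, one convex quartic constraint allows no ratio below $3$ unless $P=NP$.

## 5. The single-polynomial constrained QP problem: the leading constant

For $m=o(d^2)$, the ratio (1.1) is $(2+o(1))\beta$. In this section we show that the extra factor $2$ is necessary under the *planted clique hypothesis*. We use the hypothesis in the following form: no randomized polynomial-time algorithm distinguishes, with probability tending to one, the random graph $G(n,\frac12)$ from the same graph with a clique added on $\lceil n^{0.4}\rceil$ random vertices.

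We construct a constraint that agrees with a rotation-invariant one up to second order in one direction $\theta$, but whose feasible set is long in that direction. We then encode $\theta$ by the planted clique.

### 5.1. A polynomial in two variables

Put $\psi_d(t)=\varphi_d(t)-t$. This convex polynomial vanishes at $0$ and $1$, and its second derivative is symmetric about $\frac12$. Hence $\psi_d(1-t)=\psi_d(t)$. By (2.1), $K(t)\ge1$ for $t\le0$, so $\varphi_d(t)\ge\beta t^2$ there. Together with the symmetry, this gives
$$\varphi_d(t)\ge\beta_d\qquad\text{for }|t|\ge2. \tag{5.1}$$

**Lemma 4** *On $[0,1]$ we have $-1/(d+1)\le\psi_d\le0$ and $|\psi_d'|\le1$. As $d\to\infty$, $\psi_d'\to0$ uniformly on compact subsets of $(0,1)$. For each $\epsilon\in(0,1)$ and all large $d$,*
$$(\psi_d+\epsilon)\,\psi_d''\ge(1-\epsilon)\,\psi_d'^{\,2}\qquad\text{outside }(0,1). \tag{5.2}$$

**Proof.** The identity $\int_{-1}^1(1-x^2)P_k'(x)^2dx=2k(k+1)/(2k+1)$ gives
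$$-\psi_d(\tfrac12)=\tfrac12\int_0^1\min(t,1-t)\,\psi_d''\,dt\le\int_0^1t(1-t)\,\psi_d''\,dt=\frac1{d+1}.$$
The assertions on $[0,1]$ follow from this, convexity, and $-\psi_d'(0)=\psi_d'(1)=1$.

By symmetry, it suffices to prove (5.2) for $t=-u/\beta$ with $u\ge0$. Write
$$f(u):=\beta\,\psi_d(-u/\beta)=u+\sum_{j\ge2}c_ju^j .$$
Then $f''(u)=2K(-u/\beta)^2$. By (2.1), $c_2=1$, all the $c_j$ are nonnegative, and each $c_j$ has a positive limit as $d\to\infty$. We must show that $y=f+\epsilon\beta$ satisfies
$$y\ge0,\qquad y''\ge0,\qquad yy''\ge(1-\epsilon)y'^2\qquad\text{on }[0,\infty). \tag{5.3}$$
These conditions say that a $2\times2$ matrix depending linearly on $y$ is positive semidefinite. They are therefore preserved under addition.

Fix an integer $J>1/\epsilon$. Each monomial $c_ju^j$ with $j>J$ satisfies (5.3). Let $f_J$ be the part of $f$ of degree at most $J$. The polynomial $f_Jf_J''-(1-\epsilon)f_J'^2$ has convergent coefficients, and its leading coefficient $c_J^2J(\epsilon J-1)$ has a positive limit. So it is bounded below on $[0,\infty)$, uniformly for large $d$. Since $\epsilon\beta f_J''\ge2\epsilon\beta\to\infty$, the function $f_J+\epsilon\beta$ also satisfies (5.3). **Q.E.D.**

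**Lemma 5** *Fix $\eta\in(0,1)$ and put $A=8/\eta$. For every large even $d$ there are a number $\Lambda>0$ with $\Lambda^2\ge(1-\eta)d^2/4$ and a polynomial $h(r,t)$ of degree at most $d$, even in $r$, with the following properties.*

*(a) $h$ is convex on $[-1,1]\times[-2,2]$, and $h>A$ whenever $|r|\ge1$ or $|t|\ge2$.*

*(b) $h(0,0)<2$ and $h(0,1-\eta)<A-\frac32$.*

*(c) There are polynomials $H_j$, with $2\deg H_j+j\le d$ and with $H_0$ having nonnegative coefficients, such that*
$$h(r,s/\Lambda)=H_0(r^2+s^2)+\sum_{j=3}^dH_j(r^2+s^2)\,s^j .$$

**Proof.** We first choose ingredients that do not depend on $d$. For $|a|\le A$ let
$$b(a)=e^{|a|}\int_{|a|}^Ase^{-s}ds .$$
This is the Stein kernel of the weight $e^{-|a|}$ on $[-A,A]$. It satisfies $b(\pm A)=0$, $(b(a)e^{-|a|})'=-ae^{-|a|}$, and $0\le b(a)\le1+|a|$.

Let $\exp_D$ denote the Taylor polynomial of degree $D$ of the exponential. It is positive on $\Re$ when $D$ is even. For even $D\ge4$ put
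$$U(r,t)=\int_{-A}^A\exp_D\big(ar+b(a)t\big)\,e^{-|a|}da,\qquad w(r)=U_t(r,0).$$
The polynomial $U$ is even in $r$, and its Hessian is positive definite everywhere. The polynomials $U(r,0)$, $w(r)$ and $U_{tt}(r,0)$ are even, with nonnegative coefficients and positive constant terms. Integration by parts gives
$$U_r(r,0)=r\int_{-A}^Ab(a)\exp_{D-2}(ar)\,e^{-|a|}da=r\,w(r), \tag{5.4}$$
because the odd term of degree $D-1$ in the integral for $w$ vanishes.

As $D\to\infty$, $U(1,0)$ tends to a number greater than $A$, and $U(0,1-\eta)$ tends to a number at most $2e/\eta<A-2$. Also $w$ converges locally uniformly, with its derivatives, to the Laplace transform of a positive density. That limit satisfies $ww''>w'^2$ by the Cauchy–Schwarz inequality. We can therefore fix $D$ so that
$$U(1,0)>A,\qquad U(0,1-\eta)<A-2,\qquad ww''>w'^2\ \text{ on }[-1,1].$$
By compactness, there is $\epsilon\in(0,1)$ such that on $[-1,1]\times[-2,2]$,
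$$w'^2\le(1-\epsilon)ww'',\qquad\nabla^2U\succeq\epsilon\,\mathrm{diag}(w'',w). \tag{5.5}$$

Define $\chi$ by $\chi(0)=\chi'(0)=0$ and $\chi''(t)=3w(1)\epsilon^{-1}(2t-1)^{2l}$, with $l$ so large that $\chi(1)\le\frac12$. Put
$$\omega(r)=\tfrac12\big(U_{tt}(r,0)+\chi''(0)\big),\qquad W(r)=\int_0^rs\,\omega(s)\,ds .$$
Both $\chi$ and $W$ are convex and nonnegative.

Now let $d$ be large. Write $\psi=\psi_{d-D}$, $\tilde\beta=\beta_{d-D}$ and $\Lambda^2=2\tilde\beta$, and set
$$h(r,t)=U(r,t)+w(r)\psi(t)+\chi(t)+W(r)/\tilde\beta .$$
The degree of $h$ is at most $d$, and $\Lambda^2/d^2\to\frac14$. Property (b) follows from $U(0,0)<2$ and $\psi(1-\eta)\le0$.

We turn to (a). Convexity of $U$ gives $U(r,t)\ge U(r,0)+w(r)t$, and hence
$$h(r,t)\ge U(r,0)+w(r)\,\varphi_{d-D}(t).$$
The right side exceeds $A$ when $|r|\ge1$. By (5.1), it also exceeds $A$ when $|t|\ge2$ and $d$ is large.

On the rectangle, (5.5) gives
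$$\nabla^2h\succeq\begin{pmatrix}w''(\psi+\epsilon)&w'\psi'\\ w'\psi'&w(\psi''+\epsilon)+\chi''\end{pmatrix}.$$
For large $d$ we have $\psi+\epsilon\ge\epsilon/2$ everywhere. Since $w\le w(1)$ on $[-1,1]$, (5.5) shows that this matrix is positive semidefinite provided that
$$(\psi+\epsilon)\Big(\psi''+\epsilon+\frac{\chi''}{w(1)}\Big)\ge(1-\epsilon)\psi'^2. \tag{5.6}$$
There are three cases.

- Outside $(0,1)$, inequality (5.6) follows from (5.2).
- At points of $[0,1]$ where $\chi''\ge2w(1)/\epsilon$, its left side is at least $1$, and $|\psi'|\le1$.
- The remaining points lie in a fixed compact subset of $(0,1)$. There the left side is at least $\epsilon^2/2$, and the right side tends to zero.

This proves (a).

For (c), write $h(r,0)=H_0(r^2)$. The coefficients of $H_0$ are nonnegative, and (5.4) gives $2H_0'(r^2)=w(r)+\omega(r)/\tilde\beta$. Since $\psi(t)=-t+\tilde\beta t^2+O(t^3)$, the terms of $h$ that are linear in $t$ cancel, and
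$$h(r,t)=H_0(r^2)+\big(\tilde\beta w(r)+\omega(r)\big)t^2+O(t^3)=H_0(r^2)+H_0'(r^2)\Lambda^2t^2+O(t^3).$$
Thus $h(r,s/\Lambda)-H_0(r^2+s^2)$ is divisible by $s^3$. Substituting $r^2=(r^2+s^2)-s^2$ in this difference gives (c). **Q.E.D.**

### 5.2. The reduction from planted clique

For a graph on $n$ vertices, let $E_{ij}=1$ on edges and $E_{ij}=-1$ on nonedges. The parity tensor of Frieze and Kannan [7] has entries $E_{ij}E_{jl}E_{li}$ for distinct $i,j,l$, and zero entries otherwise. For $G(n,\frac12)$, its norm as a trilinear form is $O(\sqrt n\log^4n)$ with probability $1-o(1)$ [7], [5, Theorem 9].

Put $\nu=\lceil n^{0.4}\rceil$, and let $\mathcal T$ be the parity tensor divided by $\lceil\nu^{3/2}\rceil$.

**Lemma 6** *Let $\theta=0$ if no clique is planted. Otherwise let $\theta$ be the indicator vector of the clique, scaled to unit length. In both cases $\|\mathcal T-\theta^{\otimes3}\|=o(1)$ with probability $1-o(1)$.*

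**Proof.** The unplanted case is the bound just quoted. In the planted case, split the parity tensor into eight blocks according to which indices lie in the clique $C$.

Blocks with at most one index in $C$ are unaffected by the planting, so they have norm $O(\sqrt n\log^4n)$. The block $C\times C\times C$ differs from $\nu^{3/2}\theta^{\otimes3}$ in at most $3\nu^2$ entries, and hence by $O(\nu)$ in norm.

Each remaining block has norm at most $(2\|\sum_{l\notin C}v_lv_l^T\|)^{1/2}$, where $v_l=(E_{il}E_{jl})_{i<j,\ i,j\in C}$. The vectors $v_l$ are independent, have second moment matrix $I$, and satisfy $\|v_l\|^2\le\nu^2$. The matrix Chernoff inequality [16, Theorem 1.1] gives
$$\Pr\Big[\Big\|\sum_{l\notin C}v_lv_l^T\Big\|\ge2(n-\nu)\Big]\le\nu^2(e/4)^{(n-\nu)/\nu^2}=o(1).$$
All the errors are therefore $o(\nu^{3/2})$. **Q.E.D.**

**Theorem 4** *Assume the planted clique hypothesis. For every $\alpha\in(0,\frac14)$ and every sufficiently large even $d$, no randomized polynomial-time algorithm has ratio $\alpha d^2$ for (QP). This holds even for $q(x)=-\|x\|^2$ and one constraint of degree $d$ that is concave on $\mathcal F$.*

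**Proof.** Choose $\eta$ with $(1-\eta)^3>4\alpha$, and take $h,\Lambda$ and the $H_j$ from Lemma 5. Given a graph, let $M(x)$ be the matrix $\mathcal T(x,\cdot,\cdot)$. For $j\ge3$ put $T_j(x)=x^TM(x)^{j-2}x$. Fix a rational $\delta>0$ with $\delta(\Lambda^2+\Lambda^d)\le\frac14$, and define
$$\hat h(x)=H_0(\|x\|^2)+\sum_{j=3}^dH_j(\|x\|^2)\,T_j(x)+\delta\big(\|x\|^2+\|x\|^d\big).$$
The constraint is $g_1=A-1-\hat h\ge0$. Since $d$ is fixed, it can be written down in polynomial time.

We compare $\hat h$ with
$$h^*(x)=H_0(\|x\|^2)+\sum_{j=3}^dH_j(\|x\|^2)\,(\theta^Tx)^j,$$
working on the event of Lemma 6. The multilinear form $x_1^TM(x_2)\cdots M(x_{j-1})x_j$ differs from $\prod_i\theta^Tx_i$ by $o(1)$ in norm. Hence
$$\sum_{j=3}^dH_j(\|x\|^2)\big(T_j(x)-(\theta^Tx)^j\big)$$
has a Hessian of norm $o(1)(1+\|x\|^{d-2})$, uniformly in $x$. The Hessian of the last term of $\hat h$ is at least $2\delta(1+\|x\|^{d-2})I$, so it absorbs this error. (A convex term is added for a similar purpose in [1].)

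For large $n$, the difference $\hat h-h^*$ is therefore convex. It vanishes to first order at the origin, so it is also nonnegative. The same margin, together with the strict inequalities of Lemma 5, lets us replace the finitely many real constants by rational ones.

If no clique is planted, then $h^*(x)=H_0(\|x\|^2)$. This function is convex and exceeds $A$ when $\|x\|\ge1$. Thus $\hat h$ is convex, and every feasible point has $\|x\|<1$.

If a clique is planted, then Lemma 5(c) gives
$$h^*(x)=h\big(\|x-(\theta^Tx)\theta\|,\ \theta^Tx/\Lambda\big).$$
By Lemma 5(a), $\mathcal F$ lies in the cylinder
$$\{x:\ \|x-(\theta^Tx)\theta\|\le1,\ |\theta^Tx|\le2\Lambda\}.$$
On the rectangle of Lemma 5, $h$ is convex and even in $r$, so it is nondecreasing in $r\ge0$. It follows that $h^*$, and hence $\hat h$, is convex on the cylinder. Thus $\mathcal F$ is convex and $g_1$ is concave on $\mathcal F$. By Lemma 5(b),
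$$\hat h\big((1-\eta)\Lambda\theta\big)<A-\tfrac32+\tfrac14+o(1)<A-1,$$
so $-\underline z\ge(1-\eta)^2\Lambda^2>\alpha d^2$.

In both cases $\hat h(0)<2$, and $\mathcal F$ lies between two balls about the origin whose radii do not depend on $n$. Also $\bar z=0$. An algorithm with ratio $\alpha d^2$ returns a feasible point with $\|x\|>1$ in the planted case, and no such point exists in the unplanted case. This contradicts the hypothesis. **Q.E.D.**

Repeating the constraint extends Theorem 4 to every $m$. Combining it with Theorem 2 gives the following.

**Corollary 1** *Assume the planted clique hypothesis, and let $d\to\infty$ through even values with $1\le m=o(d^2)$. For $m$ constraints of degree at most $d$ that are concave on $\mathcal F$, the infimum of the ratios attainable for (QP) in polynomial time is $(\frac14+o(1))\,d^2$.*
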